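# A Sharp Smoothness Theory for Deep ReLU Implicit Networks via the Operator Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU implicit network predicts from the solution of $z=\sigma(Bz+\phi(x))$, and its recurrent matrix $B$ is constrained so that this equation is well-posed. We ask which functions remain expressible under such a constraint when the width is unlimited and the input and output weights have bounded norm. For bounded constraints that do not refer to a basis, the answer depends on one number: the largest angle $\theta>0$ through which $I-B$ can turn a vector. The networks have exactly $r=3/2-\theta/\pi$ derivatives. They lie in a ball of the Besov space $\mathsf B^r_{2,\infty}$, and their closure contains a ball of $\mathsf B^r_{\infty,1}$. This covers contractive, monotone, symmetric and skew-symmetric layers. Since no exponent or logarithm is lost, we also obtain the cost of interpolation and the minimax regression rate up to constant factors. Under the constraint $\|B\|\le 1/2$ used in the convergence theory of Gao et al. (2022), the exponent is $4/3$.

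## 1 Introduction

**1) Background and Motivation:** Implicit networks (El Ghaoui et al., 2019; Bai et al., 2019) replace a stack of layers by an equilibrium equation. Gao et al. (2022) study gradient descent for an over-parameterized ReLU implicit network. They secure well-posedness by keeping the operator norm of the scaled recurrent matrix at most $1/2$. Their convergence rate comes entirely from a skip connection that bypasses the implicit layer, so their analysis does not say what this layer contributes, or what the choice of $1/2$ costs.

Universal approximation cannot answer this, because the skip branch alone can already fit any data without parallel inputs. The question becomes meaningful once the remaining weights are measured in norm:

*Given a constraint that makes the equilibrium equation well-posed, which functions can networks of unlimited width express with bounded input and output weights?*

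Such functions are Lipschitz, and one might expect infinite depth to reach all Lipschitz functions up to a constant factor. We show instead that the constraint imposes a definite amount of fractional smoothness, and we compute it.

**2) Preliminaries of Implicit Deep Learning:** We use the model of Gao et al. (2022), writing $B=\gamma A/\sqrt m\in\mathbb R^{m\times m}$ and $V=W/\sqrt m\in\mathbb R^{m\times d}$ for their scaled weights:
$$
\phi(x)=\sigma(Vx),\qquad z^*=\sigma(Bz^*+\phi(x)),\qquad \hat y(x)=u^Tz^*+v^T\phi(x). \tag{1}
$$
Here $\sigma$ is the ReLU, and $x$ lies on the unit sphere $\mathbb S\subset\mathbb R^d$, of dimension $k=d-1\ge1$. The *cost* of a network is
$$R=(\|u\|+\|v\|)\,\|V\|.$$
The width $m$ is unrestricted.

**3) Main Results:** Three observations drive the analysis. First, the equilibrium equation says that $I-B$ maps the positive part of the pre-activation to its negative part, up to the source $\phi$. In the homogeneous Sobolev inner product of order $\beta\in(1,3/2)$, these two parts make an angle of at least $\pi(3/2-\beta)$. If $I-B$ cannot turn vectors that far, the source controls the equilibrium. Second, at the critical order, where this comparison gives nothing, it can still be applied to a spline interpolant of the equilibrium, and it then bounds the interpolation error. Third, an explicit family of neurons saturates the angle over any prescribed range of frequencies, and it can be installed in copies of any given matrix by an orthogonal change of basis.

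Let $\theta$ be the largest angle between $\zeta$ and $(I-B)\zeta$ that the constraint allows, and let $r=3/2-\theta/\pi$. Our contributions are the following.

(i) Every network satisfies $\|\hat y\|_{\mathsf B^r_{2,\infty}}\le CR$, whatever its width (Theorem 3.1).

(ii) Every function $f$ can be interpolated on any $n$ points at cost $C\|f\|_{\mathsf B^r_{\infty,1}}$ and width $O(n^2)$. The recurrent matrix can be taken orthogonally similar to a direct sum of copies of *any one* admissible matrix of angle $\theta$ (Theorem 3.2).

(iii) The least cost of zero training loss on $n$ well-spread points with random labels is $\Theta(n^{r/k})$, and the minimax regression risk is $\Theta(n^{-2r/(2r+k)})$ (Theorems 4.1 and 4.2).

**Notation**: $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the $L^2$ norm. The operations $\min$, $|h|$ and $h_\pm=\sigma(\pm h)$ act entrywise. We write $\mathcal Ff(\xi)=\int f(t)e^{-i\xi\cdot t}dt$. For $f,g:\mathbb R\to\mathbb R^m$,
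$$
\langle f,g\rangle_\beta=\frac1{2\pi}\int|\xi|^{2\beta}\,\mathcal Ff\cdot\overline{\mathcal Fg}\,d\xi,\qquad [f]_\beta^2=\langle f,f\rangle_\beta ,
$$
and $H^\beta$ consists of the $f\in L^2$ with $[f]_\beta<\infty$. The constants $c,C>0$ may depend on $d$ and on the parameters $\mu,\Lambda,\theta,\beta,c_0$ introduced below. They never depend on $m$ or $n$.

## 2 Well-Posedness and the Operator Angle

This section describes the constraints that we treat. Its lemmas are proved in Appendix A.1. Put $M=I-B$. The equilibrium equation is equivalent to the linear complementarity problem
$$
Mz=s+\phi,\qquad \min(z,s)=0. \tag{2}
$$

### 2.1 Basis-free constraints and well-posedness

A set $\mathcal A$ of square matrices, of arbitrary sizes, is *basis-free* if $B\in\mathcal A$ implies $U(I_N\otimes B)U^T\in\mathcal A$ for every $N\ge 1$ and every orthogonal $U$. For such sets, well-posedness with a norm bound, as in Gao et al. (2022, Lemma 2.2), is equivalent to the monotonicity condition of Winston & Kolter (2020).

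**Lemma 2.1.** Let $\mathcal A$ be basis-free and $\mu>0$. The following are equivalent.

(a) For all $B\in\mathcal A$ and $\phi\ge0$, Eq. (2) has exactly one solution, and it satisfies $\|z\|\le\|\phi\|/\mu$.

(b) For all $B\in\mathcal A$ and all $\zeta$, we have $\zeta^TM\zeta\ge\mu\|\zeta\|^2$.

**Assumption 1** (Recurrent Matrices)**.** All networks have $B\in\mathcal A$, where $\mathcal A$ is basis-free, satisfies (b), and has $\|I-B\|\le\Lambda$ for all its members.

We do not assume that the forward iteration converges. We will use two standard facts about Eq. (2) (Cottle et al., 1992).

**Lemma 2.2.** (i) Eq. (2) has a unique solution $z^*(\phi)$ for every $\phi\in\mathbb R^m$. The map $z^*$ is $1/\mu$-Lipschitz and piecewise linear with finitely many polyhedral pieces.

(ii) If $Mz'=s'+\phi'$ and $t\in[\mu,\Lambda]$, then
$$\|z^*(\phi)-z'\|\le C\big(\|\min(tz',s')\|+\|\phi-\phi'\|\big).$$

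### 2.2 The angle of a constraint

Define
$$
\theta=\sup_{B\in\mathcal A}\ \max_{\zeta\ne0}\ \angle\big(\zeta,(I-B)\zeta\big),\qquad r=\frac32-\frac\theta\pi .
$$
Assumption 1 gives $\cos\theta\ge\mu/\Lambda$, so $r>1$. If $\theta=0$, every $B$ is a multiple of the identity and Eq. (1) is a two-layer network. We exclude this case.

**Assumption 2** (Extremal Matrix)**.** We have $\theta>0$, and the supremum is attained at some $B_0\in\mathcal A$, of size $m_0$.

If the supremum is not attained, Theorem 3.1 is unchanged, and Theorem 3.2 can be applied to matrices whose angle is arbitrarily close to $\theta$.

The next lemma is the min-max theorem of Gustafson (see Gustafson & Rao, 1997).

**Lemma 2.3.** For each $B\in\mathcal A$ there is $\varepsilon>0$ with $\|I-\varepsilon M\|\le\sin\theta$. Consequently, every $F\in H^\beta$ with values in $\mathbb R^m$ satisfies
$$\langle F,MF\rangle_\beta\ge\cos\theta\,[F]_\beta[MF]_\beta .$$

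The following constraints satisfy both assumptions with $m_0=2$. Here $\gamma_0>0$ and $\mu<\Lambda$.

| Layer | Constraint | $\theta$ |
|---|---|---|
| Contractive | $\lVert B\rVert\le\gamma_0<1$ | $\arcsin\gamma_0$ |
| Orthogonal | $B^TB=\gamma_0^2I$, $\gamma_0<1$ | $\arcsin\gamma_0$ |
| Convex quadratic program | $B=B^T$, $\mu I\preceq M\preceq\Lambda I$ | $\arcsin\frac{\Lambda-\mu}{\Lambda+\mu}$ |
| Monotone | $M+M^T\succeq2\mu I$, $\lVert M\rVert\le\Lambda$ | $\arccos\frac\mu\Lambda$ |
| Skew-symmetric | $B=-B^T$, $\lVert B\rVert\le\gamma_0$ | $\arctan\gamma_0$ |

In the first two rows, the upper bound follows from $\|\zeta-M\zeta\|\le\gamma_0\|\zeta\|$. Equality holds for $B_0=\mathrm{diag}(\gamma_0,-\gamma_0)$ and $\zeta=(\sqrt{1+\gamma_0},\sqrt{1-\gamma_0})$. The third row follows by rescaling $M$. In the last two rows the upper bound is immediate, and equality holds when $M$ is a suitable multiple of a plane rotation.

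## 3 Smoothness of Implicit Networks

Assumptions 1 and 2 are in force from now on. We first fix concrete versions of the two Besov norms.

A *chart* is one of the $2d$ affine maps $\iota:\mathbb R^k\to\mathbb R^d$ that insert $+1$ or $-1$ as a coordinate. Fix $\chi\in C_c^\infty(\mathbb R^k)$ with $\chi\ge0$ and $\chi=1$ on $[-3,3]^k$. We extend functions on $\mathbb S$ to be positively homogeneous of degree one, as the maps in Eq. (1) already are. With $f_\iota=\chi\cdot(f\circ\iota)$, set
$$
\|f\|_{\mathsf B^r_{2,\infty}}=\max_\iota\Big(\|f_\iota\|_2+\sup_{N\ge1}N^r\big\|\mathbf 1_{\|\xi\|\ge N}\,\mathcal Ff_\iota\big\|_2\Big).
$$
This definition also applies to vector-valued $f$. Next, set
$$
\|f\|_{\mathsf B^r_{\infty,1}}=\inf\sum_{j\ge0}2^{jr}\|f_j\|_\infty .
$$
The infimum is over decompositions $f=\sum_jf_j$ on $\mathbb S$, where $f_j$ is a real Schwartz function on $\mathbb R^d$ and $\mathcal Ff_j$ is supported in $\|\xi\|\le2^j$.

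### 3.1 Regularity analysis

The ReLU is bounded on $H^\beta$ for $1<\beta<3/2$ (Bourdaud & Meyer, 1991; Oswald, 1992). We need a version of this fact with an exact constant, which is proved in Appendix A.2.

**Lemma 3.1** (Angle Between Positive and Negative Parts)**.** Let $1<\beta<3/2$ and $\rho_\beta=\cos\big(\pi(\tfrac32-\beta)\big)$. If $h:\mathbb R\to\mathbb R^m$ belongs to $H^\beta$, then $[h_\pm]_\beta\le C[h]_\beta$ and
$$\langle h_+,h_-\rangle_\beta\le\rho_\beta\,[h_+]_\beta[h_-]_\beta .$$

Note that $\rho_r=\cos\theta$. Thus $r$ is the order at which the angles in Lemmas 2.3 and 3.1 coincide.

Fix a chart and a line in $\mathbb R^k$ parallel to a coordinate axis. Let $z$ and $\phi$ denote the restrictions of $z^*_\iota$ and $\phi_\iota$ to this line, and let $s=Mz-\phi$. Because $\chi\ge0$, these functions still satisfy Eq. (2) pointwise.

**Lemma 3.2.** Suppose $\|V\|\le1$. Uniformly over lines, $[\phi]_\beta\le C$ for $1<\beta<3/2$, and $[z]_\beta\le C$ for $1<\beta<r$.

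*Proof.* Since $\phi_\iota=\sigma(V\chi\iota)$, the first bound follows from Lemma 3.1. By Lemma 2.2(i), $z$ has compact support and its second derivative is a finite measure. Hence $\mathcal Fz=O(\xi^{-2})$, and $z\in H^\beta$ for every $\beta<3/2$. The functions $z$ and $s$ are the positive and negative parts of $z-s$, so Lemmas 2.3 and 3.1 give
$$
\cos\theta\,[z]_\beta[Mz]_\beta\le\langle z,s\rangle_\beta+\langle z,\phi\rangle_\beta\le[z]_\beta\big(\rho_\beta[Mz]_\beta+2[\phi]_\beta\big).
$$
For $\beta<r$ this yields $\mu[z]_\beta\le[Mz]_\beta\le2[\phi]_\beta/(\cos\theta-\rho_\beta)$. ∎

This bound diverges as $\beta\uparrow r$. To reach the order $r$ itself, we use interpolation by splines of least $[\cdot]_r$-energy (Duchon, 1977). Appendix A.3 proves the properties that we need.

**Lemma 3.3.** For each lattice $a+\ell\mathbb Z$ there is a linear operator $T=T_{a,\ell}$ on $H^r$, acting coordinatewise, with the following properties.

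(i) $TF=F$ on the lattice, and $[TF]_\beta\le C[F]_\beta$ for $1<\beta<3/2$.

(ii) If $J\in H^r$ vanishes on the lattice, then $\langle TF,J\rangle_r=0$ and $\|J\|_2\le C\ell^r[J]_r$.

(iii) $\|\mathbf 1_{|\xi|\ge\pi/\ell}\,\mathcal FF\|_2\le C\sup_a\|F-T_{a,\ell}F\|_2$.

The constants do not depend on $a$ or $\ell$.

**Theorem 3.1** (Regularity)**.** Every network, of any width, satisfies
$$\|z^*\|_{\mathsf B^r_{2,\infty}}+\|\phi\|_{\mathsf B^r_{2,\infty}}\le C\|V\|,\qquad\text{and hence}\qquad\|\hat y\|_{\mathsf B^r_{2,\infty}}\le CR .$$

*Proof.* By homogeneity we may take $\|V\|=1$. Work on a line as above, fix a lattice of spacing $\ell$, and write $\bar F=TF$. Put $w=Mz$ and $\rho=\cos\theta$. Brackets without a subscript have order $r$. By linearity, $\bar w=M\bar z=\bar s+\bar\phi$.

Choose $t\in[\mu,\Lambda]$ with $[t\bar z]=[\bar w]$. Lemma 2.3 gives
$$
2\langle t\bar z,\bar w\rangle\ge\rho\big([t\bar z]^2+[\bar w]^2\big). \tag{3}
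$$
Let $J=\min(t\bar z,\bar s)$. The functions $t\bar z-J$ and $\bar s-J$ are the positive and negative parts of $t\bar z-\bar s$, so $J\in H^r$. Moreover, $J$ vanishes on the lattice and is therefore orthogonal to $\bar z$ and $\bar s$. Lemma 3.1 now gives
$$
2\langle t\bar z,\bar s\rangle+2[J]^2\le\rho\big([t\bar z]^2+[\bar s]^2+2[J]^2\big). \tag{4}
$$
Fix $\eta>0$ with $1<r-\eta$ and $r+\eta<3/2$. Subtracting Eq. (3) from Eq. (4), we get
$$
2(1-\rho)[J]^2\le\big\langle 2t\bar z-\rho(\bar s+\bar w),\,\bar\phi\big\rangle\le\big[2t\bar z-\rho(\bar s+\bar w)\big]_{r-\eta}\,[\bar\phi]_{r+\eta}\le C,
$$
where the last step uses Lemmas 3.2 and 3.3(i).

Apply Lemma 2.2(ii) pointwise to $(\bar z,\bar s,\bar\phi)$, and then Lemma 3.3(ii) to $J$ and to $\phi-\bar\phi$. This gives
$$\|z-\bar z\|_2+\|\phi-\bar\phi\|_2\le C\big(\|J\|_2+\|\phi-\bar\phi\|_2\big)\le C\ell^r .$$
By Lemma 3.3(iii), the parts of $z$ and $\phi$ at frequencies $|\xi|\ge N$ have $L^2$ norm at most $CN^{-r}$ on every line.

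Square this bound and integrate over the parallel lines that meet the support of $\chi$. Then sum over the $k$ coordinate directions, noting that $\|\xi\|\ge N$ forces some $|\xi_i|\ge N/\sqrt k$. This bounds the high-frequency terms in the Besov norms. The $L^2$ terms are bounded because $\|z^*\|\le\|\phi\|/\mu$. ∎

### 3.2 Expressivity analysis

Fix $x_1,\dots,x_n\in\mathbb S$, and let $X$ be the matrix with these rows. We use the Gram matrix of Gao et al. (2022),
$$G^\infty=\mathbb E_{w\sim\mathcal N(0,I_d)}\big[\sigma(Xw)\sigma(Xw)^T\big].$$

A *family* is a square-integrable map $h$ from a measure space to $\mathbb R^n$. Each value of $h$ lists the pre-activations of one neuron on the data. With $\tau=\tan(\theta/2)\in(0,1)$, define
$$
K[h]=\int hh^T,\qquad D[h]=\tau^2K[\,|h|\,]-K[h].
$$
Both matrices add under disjoint unions of families and scale linearly with the measure. The next lemma, proved in Appendix A.4, turns a family into a finite network.

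**Lemma 3.4** (Realization)**.** Suppose that a family $h$, a vector $y\in\mathbb R^n$ and a number $R_0>0$ satisfy
$$
D[h]+\tau^2G^\infty\succeq0,\qquad yy^T\preceq R_0^2\,K[\,|h|\,]. \tag{5}
$$
Let $m\ge5n^2+d^2+m_0n$ be a multiple of $m_0$. Then there is a network of width $m$ with $\hat y(x_i)=y_i$ for all $i$, whose weights satisfy $\|V\|\le1$, $v=0$, $\|u\|\le\sqrt2\Lambda R_0$, and $B=U(I\otimes B_0)U^T$ for an orthogonal $U$.

We build a family satisfying Eq. (5) from three kinds of neurons. Affine neurons supply the low frequencies. Rectified carrier waves extract the target, one frequency band at a time. The two are linked by ridge neurons whose profile is the odd extension of the function with Fourier transform
$$(1+i\xi)^{-2+\theta/\pi}\,(1+i\xi/N)^{-\theta/\pi}.$$
For $1\ll\xi\ll N$, the phase of this function is close to $-\pi+\theta/2$, which is exactly the phase at which the two terms of $D$ cancel. These neurons therefore reach frequency $N$ at a price that does not grow with $N$. Appendix A.5 gives the details.

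**Lemma 3.5.** If $\|f\|_{\mathsf B^r_{\infty,1}}<1$, then some family satisfies Eq. (5) with $y_i=f(x_i)$ and $R_0=C$.

**Theorem 3.2** (Expressivity)**.** Let $\|f\|_{\mathsf B^r_{\infty,1}}<\infty$ and $x_1,\dots,x_n\in\mathbb S$, and let $m\ge5n^2+d^2+m_0n$ be a multiple of $m_0$. There is a network of width $m$ such that
$$
B=U(I\otimes B_0)U^T,\qquad v=0,\qquad R\le C\|f\|_{\mathsf B^r_{\infty,1}},\qquad \hat y(x_i)=f(x_i)\ \text{ for all } i,
$$
with $U$ orthogonal. Moreover, $f$ is a uniform limit on $\mathbb S$ of networks of this form and cost.

*Proof.* The first claim follows from Lemmas 3.4 and 3.5 by scaling $f$. By Lemma 2.2(i), the resulting networks are uniformly Lipschitz. Since $f$ is continuous, interpolating on finer and finer nets gives uniform convergence. ∎

Together, the two theorems show that the angle is the only property of a constraint that affects the exponent. For example, requiring a contraction to be symmetric rules out every nonzero feed-forward (nilpotent) matrix, yet it leaves the exponent unchanged.

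## 4 Consequences for Interpolation and Regression

When $k\ge3$, the norm of $\mathsf B^r_{2,\infty}$ does not control point values, so Theorem 3.1 alone would allow a network to fit its data with narrow spikes. The equilibrium equation limits such spikes. The results of this section are proved in Appendices A.6 and A.7.

**Lemma 4.1.** Let $q\ge2$ be an integer, and split $[-1,1]^k$ into $q^k$ cubes $Q$ of side $\ell=2/q$. For every network and every chart there are affine functions $a_Q$ such that
$$\sum_Q\ell^k\sup_Q|\hat y\circ\iota-a_Q|^2\le CR^2\ell^{2r}.$$

**Assumption 3** (Training Data)**.** The points $x_1,\dots,x_n\in\mathbb S$ satisfy $\|x_i-x_j\|\ge c_0n^{-1/k}$ for $i\ne j$, where $c_0\in(0,1]$.

**Theorem 4.1** (Cost of a Global Minimum)**.** Suppose that Assumption 3 holds.

(i) For all labels $y\in[-1,1]^n$, some network of width $O(n^2)$ has zero training loss and $R\le Cn^{r/k}$.

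(ii) Let $y$ be uniform on $\{\pm1\}^n$. With probability at least $1-C/n$, every network of any width with $\sum_i(\hat y(x_i)-y_i)^2\le n/4$ has $R\ge cn^{r/k}$.

The same data have an interpolant with Lipschitz constant $O(n^{1/k})$. The constraint therefore costs a factor of order $n^{(r-1)/k}$ beyond what the data require.

**Theorem 4.2** (Minimax Rate)**.** Let $\mathcal Y$ be the set of predictors of all networks with $R\le1$. Suppose that $y_i=f(x_i)+\epsilon_i$, where the $x_i$ are uniform on $\mathbb S$, the $\epsilon_i$ are standard Gaussian, and all are independent. Then
$$
c\,n^{-\frac{2r}{2r+k}}\le\inf_{f_n}\ \sup_{f\in\mathcal Y}\ \mathbb E\|f_n-f\|^2_{L^2(\mathbb S)}\le C\,n^{-\frac{2r}{2r+k}},
$$
where the infimum is over all estimators based on $n$ samples.

**Remark 4.3.** For $\|B\|\le1/2$ we have $\theta=\pi/6$ and $r=4/3$, so the minimax risk has order $n^{-8/(3d+5)}$. Gao et al. (2022) keep $\|V\|=O(1)$ and start from $\|u\|=\|v\|=\sqrt m$. If the output weights stay at this scale, then fitting random labels under Assumption 3 requires $m=\Omega(n^{8/(3k)})$, whichever algorithm is used. On the circle, the least width at which such a fit exists is $\Theta(n^{8/3})$.

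## 5 Related Works

Following Gao et al. (2022), convergence results without the skip connection were obtained by Gao & Gao (2022) and Ling et al. (2023), again under an operator-norm constraint. On expressivity, Wu et al. (2024) prove separations between equilibrium and feed-forward networks in terms of size. The closest work is that of Liu et al. (2025). They show that fixed points of general regular contractive operators are exactly the locally Lipschitz maps, and they point out that global Lipschitz constraints limit expressivity. For the ReLU layer, Theorems 3.1 and 3.2 locate this limit and show that it is strictly stronger than a Lipschitz condition. We know of no earlier work that relates a well-posedness constraint to a smoothness exponent.

For feed-forward ReLU networks with norm constraints, Anil et al. (2019) and Neumayer et al. (2022) give obstructions to representing $1$-Lipschitz functions. Nakhleh & Nowak (2026) bound the entropy of deep variation spaces. The use of Carathéodory's theorem to match a pair of Gram matrices with $n(n+1)$ neurons appears in Jacot et al. (2022).

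The proof of Lemma 3.1 combines several known tools. Musina & Nazarov (2017) prove an integral formula for $\langle h_+,h_-\rangle_\beta$ and deduce its positivity. The half-line Hardy inequality is Theorem 329 of Hardy et al. (1952). Its transfer to an interval by inversion follows Loss & Sloane (2010), who treat orders below one. The angle between functions on complementary half-lines goes back to the prediction theory of Helson & Szegő (1960). Our formula for $r$ is analogous to the sharp regularity exponents of planar elliptic equations in terms of ellipticity (Piccinini & Spagnolo, 1972; Astala, 1994).

## 6 Conclusion and Future Work

A ReLU implicit layer whose matrix $I-B$ may turn vectors through the angle $\theta$ has $3/2-\theta/\pi$ derivatives, uniformly in its width. This exponent determines the cost of interpolation and the statistical rate up to constants.

Our results concern which networks exist. We do not show that gradient descent finds the networks of Theorem 3.2, and we do not track how the constants grow with $d$. Constraints that depend on the basis, such as row-sum bounds, are not covered. It also remains open whether Theorem 4.1 has a counterpart with the same exponent for data concentrated on fractal sets.

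## A Appendix

### A.1 Proofs of Lemmas 2.1–2.3

**Lemma 2.1, (b) implies (a), and Lemma 2.2.** For small $\varepsilon>0$, condition (b) gives $\|I-\varepsilon M\|<1$. The map $z\mapsto\sigma(z-\varepsilon(Mz-\phi))$ is then a contraction, and its fixed points are the solutions of Eq. (2). This proves existence and uniqueness.

Solutions for $\phi$ and $\phi'$ satisfy $(z-z')^T(s-s')=-z^Ts'-z'^Ts\le0$. Hence $\mu\|z-z'\|^2\le(z-z')^T(\phi-\phi')$. This gives the Lipschitz bound, and (a) follows from $z^*(0)=0$. Every principal submatrix of $M$ is invertible, so $z^*$ is linear on the polyhedral cone belonging to each active set.

For Lemma 2.2(ii), put $J=\min(tz',s')$. The pair $(z'-J/t,\ s'-J)$ solves Eq. (2) with source $\phi'+J-MJ/t$, and the Lipschitz bound applies.

**Lemma 2.1, (a) implies (b).** Let $\zeta$ be a unit vector with $\zeta^TM\zeta\ge0$. Change the orthonormal basis so that $\zeta=e_1$, and flip the other basis vectors so that $M_{j1}\ge0$ for all $j$. Then $z=e_1$ solves Eq. (2) with $\phi=M_{11}e_1\ge0$, so (a) gives $M_{11}\ge\mu$.

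The values of $\zeta^TM\zeta$ on unit vectors thus form an interval that avoids $[0,\mu)$. Suppose they were all negative. For $\phi\ge0$, the identity $z^TMz=z^T\phi\ge0$ would force $z=0$, which is not a solution when $\phi\ne0$. This contradicts (a).

**Lemma 2.3.** Let $\varepsilon$ minimize $\|I-\varepsilon M\|$ over $\mathbb R$. The minimum is below $1$, and $\varepsilon>0$. The unit vectors attaining the norm form the unit sphere of a subspace. If $(\zeta-\varepsilon M\zeta)^TM\zeta$ had one strict sign on this sphere, then by compactness a small change of $\varepsilon$ would decrease the norm. So this quadratic form vanishes at some such $\zeta$. Then $\|\zeta-\varepsilon M\zeta\|$ is the distance from $\zeta$ to the line through $M\zeta$, which is at most $\sin\theta$.

It follows that $[F-\varepsilon MF]_\beta\le\sin\theta\,[F]_\beta$. Expanding the square gives
$$2\varepsilon\langle F,MF\rangle_\beta\ge\cos^2\theta\,[F]_\beta^2+\varepsilon^2[MF]_\beta^2\ge2\varepsilon\cos\theta\,[F]_\beta[MF]_\beta .\qquad∎$$

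### A.2 Proof of Lemma 3.1

By the Cauchy–Schwarz inequality over coordinates, it suffices to treat scalar $h$. Note that $\rho_\beta=-\sin\pi\beta\in(0,1)$. Put
$$p=\beta-\tfrac12,\qquad c_\beta=-\frac{\Gamma(1+2\beta)\sin\pi\beta}\pi,\qquad A_\beta=\frac{\Gamma(\beta+1/2)^2}\pi .$$

**Step 1: two identities.** For $-1/2<\beta<0$ and $f,g\in C_c^\infty$, the Riesz potential formula reads
$$
\langle f,g\rangle_\beta=c_\beta\iint\frac{f(x)g(y)}{|x-y|^{1+2\beta}}\,dx\,dy. \tag{6}
$$
For $f\in C_c^\infty(0,\infty)$, let $f^*(x)=x^{2\beta-1}f(1/x)$. Changing variables in Eq. (6) gives $[f^*]_\beta=[f]_\beta$.

Write the bracket in the bilinear form $\frac1{2\pi}\int|\xi|^{2\beta}\mathcal Ff(\xi)\mathcal Fg(-\xi)\,d\xi$. Then $[f^*]_\beta^2$ and $[f]_\beta^2$ are analytic in $\operatorname{Re}\beta>-1/2$. So are both sides of Eq. (6) when $f$ and $g$ have disjoint supports. Hence, for $1<\beta<3/2$, the inversion identity holds, and Eq. (6) holds for disjoint supports, with $c_\beta>0$.

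**Step 2: Hardy's inequality.** Let $\mathcal I^a f(x)=\Gamma(a)^{-1}\int_0^x(x-y)^{a-1}f(y)\,dy$ for $x>0$. For $f\in C_c^\infty(0,\infty)$, put $g=\mathcal I^{2-\beta}f''$, extended by zero. Then $\mathcal Fg=(i\xi)^\beta\mathcal Ff$, so $\|g\|_2=[f]_\beta$. Also $f=\mathcal I^\beta g$, that is,
$$x^{-\beta}f(x)=\frac1{\Gamma(\beta)}\int_0^1(1-t)^{\beta-1}g(tx)\,dt .$$
Minkowski's inequality gives $A_\beta\int f^2x^{-2\beta}\le[f]_\beta^2$.

For an interval $I=(a,b)$ and any $x\in\mathbb R$, define $\delta_I(x)=|x-a||x-b|/(b-a)$. Then
$$
A_\beta\int_If^2\delta_I^{-2\beta}\le[f]_\beta^2\qquad\text{for } f\in C_c^\infty(I). \tag{7}
$$
Indeed, by scaling we may take $I=(0,1)$. Apply the half-line inequality on $(1,\infty)$ to $f^*$, and use
$$\int_1^\infty f^*(x)^2(x-1)^{-2\beta}dx=\int_0^1f(t)^2\big(t(1-t)\big)^{-2\beta}dt .$$

**Step 3: a Schur test.** The map $\omega(x)=(x-a)/(b-x)$ satisfies $|\omega|/\omega'=\delta_I$ and $|\omega(x)-\omega(y)|^2=\omega'(x)\omega'(y)|x-y|^2$. For $x\in I$, the substitution $t=-\omega(y)$ gives
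$$
\int_{\mathbb R\setminus I}\frac{\delta_I(y)^p\,dy}{|x-y|^{2p+2}}=\omega'(x)^{p+1}\int_0^\infty\frac{t^p\,dt}{(\omega(x)+t)^{2p+2}}=\frac{\Gamma(p+1)^2}{\Gamma(2p+2)}\,\delta_I(x)^{-p-1}. \tag{8}
$$

Let $I_1,I_2,\dots$ be finitely many disjoint bounded intervals, write $\delta_i=\delta_{I_i}$, and let $0\le f_i\in C_c^\infty(I_i)$. For $y\in I_j$ and $j\ne i$,
$$\delta_j(y)\le\operatorname{dist}(y,\partial I_j)\le\operatorname{dist}(y,I_i)\le\delta_i(y).$$
For $x\in I_i$ and $y\in I_j$ we also have
$$2f_i(x)f_j(y)\le f_i(x)^2\frac{\delta_j(y)^p}{\delta_i(x)^p}+f_j(y)^2\frac{\delta_i(x)^p}{\delta_j(y)^p}.$$
Insert these two bounds into Eq. (6), and then use Eqs. (8) and (7):
$$
\begin{aligned}
\sum_{i\ne j}\langle f_i,f_j\rangle_\beta
&\le c_\beta\sum_i\int_{I_i}\frac{f_i(x)^2}{\delta_i(x)^p}\int_{\mathbb R\setminus I_i}\frac{\delta_i(y)^p}{|x-y|^{2p+2}}\,dy\,dx\\
&=\rho_\beta A_\beta\sum_i\int_{I_i}f_i^2\delta_i^{-2\beta}\ \le\ \rho_\beta\sum_i[f_i]_\beta^2 .
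\end{aligned}\tag{9}
$$
Every term on the left is nonnegative, by Eq. (6). This fact and the inequality between the two ends of Eq. (9) extend to nonnegative $f_i\in H^\beta$ supported in $\overline{I_i}$: shrink each $f_i$ towards the midpoint of $I_i$ and mollify.

**Step 4: conclusion.** Suppose first that $h$ is continuous, compactly supported and piecewise affine with finitely many pieces. Let the $I_i$ be the components of $\{h\ne0\}$, and let $f_i=|h|\mathbf 1_{I_i}\in H^\beta$. Step 3 gives
$$
2\langle h_+,h_-\rangle_\beta\le\sum_{i\ne j}\langle f_i,f_j\rangle_\beta\le\rho_\beta\sum_i[f_i]_\beta^2\le\rho_\beta\big([h_+]_\beta^2+[h_-]_\beta^2\big).
$$
The inequality between the two ends is equivalent to
$$(1-\rho_\beta)\,[\,|h|\,]_\beta^2\le(1+\rho_\beta)\,[h]_\beta^2. \tag{10}$$

Such functions are dense in $H^\beta$. Indeed, the Fourier transforms of the piecewise affine interpolants of a $C_c^\infty$ function converge pointwise and are dominated by a multiple of $(1+\xi^2)^{-1}$. Since $h\mapsto|h|$ is continuous in $L^2$, Fatou's lemma extends Eq. (10) to all $h\in H^\beta$. This proves $[h_\pm]_\beta\le C[h]_\beta$. Applying Eq. (10) to $th_+-t^{-1}h_-$ and optimizing over $t>0$ gives the angle bound. ∎

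### A.3 Proof of Lemma 3.3

By translation and scaling, take the lattice $\mathbb Z$. For $F\in H^r$, the function $F^\#(\xi)=\sum_{j\in\mathbb Z}\mathcal FF(\xi+2\pi j)$ belongs to $L^2(-\pi,\pi)$, and its Fourier coefficients are the values of $F$ on $\mathbb Z$. For $b>1$, let $\Omega_b(\xi)=\sum_j|\xi+2\pi j|^{-b}$, which is comparable to $|\xi|^{-b}$ on $[-\pi,\pi]$. Define $T$ by
$$\mathcal F(TF)=\kappa F^\#,\qquad\kappa(\xi)=|\xi|^{-2r}/\Omega_{2r}(\xi).$$

(i) Since $\sum_j\kappa(\xi+2\pi j)=1$, we have $TF\in L^2$ and $(TF)^\#=F^\#$. Next, $4r-2\beta>1$, and
$$
[TF]_\beta^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{\Omega_{4r-2\beta}}{\Omega_{2r}^2}\,|F^\#|^2,\qquad |F^\#(\xi)|^2\le\Omega_{2\beta}(\xi)\sum_j|\xi+2\pi j|^{2\beta}|\mathcal FF(\xi+2\pi j)|^2 .
$$
The claim follows because $\Omega_{4r-2\beta}\Omega_{2\beta}/\Omega_{2r}^2$ is bounded.

(ii) Here $J^\#=0$, so $\langle TF,J\rangle_r=\frac1{2\pi}\int_{-\pi}^\pi F^\#\overline{J^\#}/\Omega_{2r}=0$. For $|\xi|\le\pi$, write $\mathcal FJ(\xi)=-\sum_{j\ne0}\mathcal FJ(\xi+2\pi j)$. The Cauchy–Schwarz inequality gives $\int_{-\pi}^\pi|\mathcal FJ|^2\le C[J]_r^2$. The same bound for $|\xi|>\pi$ is immediate.

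(iii) For the lattice $a+\mathbb Z$, we have $\mathcal F(T_{a,1}F)(\xi)=\kappa(\xi)\sum_je^{2\pi ija}\mathcal FF(\xi+2\pi j)$. Its average over $a\in[0,1]$ is $\kappa\,\mathcal FF$. Therefore
$$\|(1-\kappa)\mathcal FF\|_2\le\sqrt{2\pi}\,\sup_a\|F-T_{a,1}F\|_2 .$$
Finally, $\kappa(\xi)\le1/2$ for $|\xi|\ge\pi$. ∎

### A.4 Proof of Lemma 3.4

**Step 1: equality in Eq. (5).** Let $\Delta=D[h]+\tau^2G^\infty\succeq0$. The continuous map
$$\Sigma\mapsto\Delta+\tau^2\,\mathbb E_{g\sim\mathcal N(0,\Sigma)}|g||g|^T$$
preserves the compact convex set $\{\Sigma\succeq0:\operatorname{tr}\Sigma\le\operatorname{tr}\Delta/(1-\tau^2)\}$. By Brouwer's theorem it has a fixed point, and the corresponding Gaussian family has $D[g]=-\Delta$. Adjoin this family to $h$. The second condition in Eq. (5) persists, and the first becomes
$$K[h]=\tau^2P,\qquad P:=K[\,|h|\,]+G^\infty .$$

**Step 2: finitely many neurons.** The pairs $(\alpha\alpha^T,|\alpha||\alpha|^T)$ with $\|\alpha\|=1$ form a compact subset of an affine hyperplane in a space of dimension $n(n+1)$. The pair $(K[h],K[\,|h|\,])$ is a nonnegative multiple of a point in their convex hull. By Carathéodory's theorem, there is a matrix $H$ with $n$ columns and at most $n(n+1)$ rows such that
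$$H^TH=K[h],\qquad|H|^T|H|=K[\,|h|\,].$$
Apply the same argument to the pairs $(ww^T,\sigma(Xw)\sigma(Xw)^T)$. It gives a matrix $V_0$ with at most $\frac12d(d+1)+\frac12n(n+1)$ rows such that $V_0^TV_0=\frac12I_d$, and such that $\Phi_0=\sigma(V_0X^T)$ satisfies $\Phi_0^T\Phi_0=\frac12G^\infty$.

Define
$$
Z=\begin{bmatrix}H_+\\H_-\\\Phi_0\end{bmatrix},\qquad S=\begin{bmatrix}H_-\\H_+\\0\end{bmatrix},\qquad V=\begin{bmatrix}0\\0\\V_0\end{bmatrix},\qquad Y=S+\sigma(VX^T).
$$
These matrices have at most $5n^2+d^2$ rows, and we pad them with zeros to $m$ rows. Then $Z$ and $S$ are nonnegative with disjoint supports, and
$$
\begin{aligned}
Z^TZ=Y^TY&=\tfrac12\big(|H|^T|H|+H^TH+G^\infty\big)=\tfrac{1+\tau^2}2P,\\
Z^TY&=\tfrac12\big(|H|^T|H|-H^TH+G^\infty\big)=\tfrac{1-\tau^2}2P=\cos\theta\;Z^TZ .
\end{aligned}
$$

**Step 3: the recurrent matrix.** Let $M_0=I-B_0$. Choose a unit vector $\zeta$ with $\angle(\zeta,M_0\zeta)=\theta$, and put $\lambda=\|M_0\zeta\|\in(0,\Lambda]$. Let $\tilde Z=(Z^TZ)^{1/2}\otimes\zeta$, padded with zeros to $m$ rows, and let $\tilde Y=\lambda^{-1}(I\otimes M_0)\tilde Z$.

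By Step 2, the matrices $[\tilde Z,\tilde Y]$ and $[Z,Y]$ have the same Gram matrix. Hence an orthogonal $U$ satisfies $U\tilde Z=Z$ and $U\tilde Y=Y$. For $B=U(I\otimes B_0)U^T$ we obtain
$$(I-B)(Z/\lambda)=S+\sigma(VX^T).$$
By Eq. (2) and uniqueness, the columns of $Z/\lambda$ are the equilibria at the $x_i$.

Finally, $yy^T\preceq R_0^2K[\,|h|\,]\preceq2R_0^2Z^TZ$. So $y=(Z/\lambda)^Tu$ for some $u$ with $\|u\|\le\sqrt2\lambda R_0$. ∎

### A.5 Proof of Lemma 3.5

We describe each family by functions of $x$, which are then evaluated at the data. For $\alpha\in\mathbb R^n$, let $\nu=\sum_i\alpha_i\delta_{x_i}$ and $\Psi(\xi)=\int_{\mathbb S}|\mathcal F\nu(\xi\omega)|^2d\omega$, where $d\omega$ is the uniform probability measure. Define positive semidefinite matrices $P_0$ and $P_N$, for $N\ge1$, by
$$
\alpha^TP_0\alpha=\int_0^\infty\frac{\Psi(\xi)}{(1+\xi)^4}\,d\xi,\qquad\alpha^TP_N\alpha=\frac1N\int_0^N\Psi(\xi)\,d\xi .
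$$

**Step 1: affine neurons.** Let $h^{\rm aff}(x)=\omega\cdot x-b$, with measure $d\omega\,db$ on $\mathbb S\times[-2,2]$. For $\|x\|=1$,
$$\omega\cdot x-b=\mathbb E_{w\sim\mathcal N(0,I_d)}\big[\sigma(w\cdot x)(2\,\omega\cdot w-\sqrt{2\pi}\,b)\big].$$
The Cauchy–Schwarz inequality gives $K[h^{\rm aff}]\preceq CG^\infty$.

Fix $\eta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Every Schwartz function $g$ satisfies $g(t)=\frac12\int_{-2}^2(\eta g)''(b)\,|t-b|\,db$ for $|t|\le1$. Hence, for each $\omega$,
$$\Big|\sum_i\alpha_ig(\omega\cdot x_i)\Big|^2\le C\|g\|_{H^2}^2\int_{-2}^2\Big(\sum_i\alpha_i|\omega\cdot x_i-b|\Big)^2db .$$
By duality, the last integral is at least $c\int_{\mathbb R}(1+\xi^2)^{-2}|\mathcal F\nu(\xi\omega)|^2d\xi$. Averaging over $\omega$, we conclude that
$$D[h^{\rm aff}]\succeq cP_0-CG^\infty. \tag{11}$$

**Step 2: ridge neurons.** Put $a=\theta/\pi\in(0,1/2)$, so that $4-2a=2r+1$. For $N\ge1$, let $e_N$ be the convolution of the Gamma density of shape $2-a$ and rate $1$ with the Gamma density of shape $a$ and rate $N$. It is continuous and nonnegative, it vanishes on $(-\infty,0]$, and
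$$E(\xi):=\mathcal Fe_N(\xi)=(1+i\xi)^{-2+a}(1+i\xi/N)^{-a}.$$
Let $g_N(t)=e_N(t)-e_N(-t)$, so that $|g_N(t)|=e_N(t)+e_N(-t)$ and $\|g_N\|_2\le C$. Let $h^N(x)=g_N(\omega\cdot x-b)$, with measure $d\omega\,db$ on $\mathbb S\times\mathbb R$. Plancherel's theorem in $b$ gives
$$\alpha^TD[h^N]\alpha=\frac4\pi\int_0^\infty\big(\tau^2(\operatorname{Re}E)^2-(\operatorname{Im}E)^2\big)\Psi\,d\xi .$$

For $\xi>0$ we have $E=-|E|e^{i\psi}$, where
$$\psi=\psi_0+(2-a)\arctan(1/\xi),\qquad\psi_0=\tfrac\theta2-a\arctan(\xi/N)\in(0,\tfrac\theta2).$$
Therefore
$$
\tau^2(\operatorname{Re}E)^2-(\operatorname{Im}E)^2=\frac{|E|^2(\cos2\psi-\cos\theta)}{1+\cos\theta}\ge\frac{|E|^2(\cos2\psi_0-\cos\theta)}{1+\cos\theta}-4|E|^2\arctan\frac1\xi .
$$
The subtracted term is at most $C(1+\xi)^{-2r-2}\le C(1+\xi)^{-4}$, since $r>1$. The first term is nonnegative. For $1\le\xi\le N$ we have $|E|^2\ge c\xi^{-2r-1}$ and $\cos2\psi_0-\cos\theta\ge c\xi/N$, so there the first term is at least $cN^{-2r-1}$.

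Enlarging $C$ to cover $\xi\le1$, we get the lower bound $cN^{-2r-1}\mathbf 1_{\xi\le N}-C(1+\xi)^{-4}$ for all $\xi>0$. Thus, uniformly in $N$,
$$D[h^N]\succeq cN^{-2r}P_N-CP_0. \tag{12}$$

**Step 3: carrier waves.** Write $f=\sum_jf_j$ as in the definition of the norm, with $b_j=\|f_j\|_\infty$ and $\sum_j2^{jr}b_j\le1$. Omit the indices with $b_j=0$, and put $N_j=2^{j+1}$. Define
$$h^{j,\pm}(x)=A_\pm(x)\cos(\xi\cdot x+\vartheta),\qquad A_\pm=1\pm f_j/b_j\in[0,2],$$
where $\xi$ is uniform in the ball of radius $2^j$ in $\mathbb R^d$ and $\vartheta$ is uniform on $[0,2\pi]$. Since $\mathbb E|h^{j,\pm}|=2A_\pm/\pi$,
$$f_j=\tfrac\pi4\,b_j\big(\mathbb E|h^{j,+}|-\mathbb E|h^{j,-}|\big). \tag{13}$$

We also have $\alpha^TK[h^{j,\pm}]\alpha=\frac12\mathbb E_\xi|\mathcal F(A_\pm\nu)(\xi)|^2$. Let $\nu_j\in L^2(\mathbb R^d)$ have Fourier transform $\mathbf 1_{\|\xi\|\le N_j}\mathcal F\nu$. The spectrum of $A_\pm$ lies in the ball of radius $2^j$, so $\mathcal F(A_\pm\nu)=\mathcal F(A_\pm\nu_j)$ on that ball. By Plancherel's theorem and polar coordinates,
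$$
\alpha^TK[h^{j,\pm}]\alpha\le CN_j^{-d}\|\nu_j\|_2^2\le C\,\alpha^TP_{N_j}\alpha,\qquad\text{so}\qquad D[h^{j,\pm}]\succeq-CP_{N_j}. \tag{14}
$$

**Step 4: assembly.** Let $h$ be the disjoint union of $h^{\rm aff}$, the $h^{N_j}$ and the $h^{j,\pm}$, with their measures multiplied by $t_0$, $t_12^{jr}b_j$ and $t_22^{-jr}b_j$, respectively. This family is square-integrable. By Eqs. (11), (12) and (14),
$$
D[h]+\tau^2G^\infty\succeq(\tau^2-Ct_0)G^\infty+(ct_0-Ct_1)P_0+(ct_1-Ct_2)\sum_j2^{-jr}b_jP_{N_j}.
$$
Choose the positive constants $t_0,t_1,t_2$, in this order, so that all three coefficients are nonnegative.

By Eq. (13), $y=\int\upsilon\,|h|$, where the scalar function $\upsilon$ equals $\pm\pi2^{jr}/(4t_2)$ on the part $(j,\pm)$ and vanishes elsewhere. We have $\int\upsilon^2\le\pi^2/(8t_2)$. The Cauchy–Schwarz inequality gives $yy^T\preceq C^2K[\,|h|\,]$. ∎

### A.6 Proof of Lemma 4.1

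Take $\|V\|=1$ and work in a chart. Let $3Q\subset[-3,3]^k$ be the cube concentric with $Q$ of side $3\ell$. Let $\Pi$ be the orthogonal projection of $L^2(3Q)$ onto the affine functions, and let $e_Q(F)$ be the root mean square of $\|F-\Pi F\|$ on $3Q$.

We claim that scalar functions with $\min(f,g)=0$ satisfy
$$\sup_Q|\min(\Pi f,\Pi g)|\le C\big(e_Q(f)+e_Q(g)\big). \tag{15}$$
For $t\in Q$, the value $\Pi f(t)$ is the mean of $\Pi f$ over the cube of side $2\ell$ centered at $t$. Since $f\ge0$, this mean is at least $-Ce_Q(f)$, and likewise for $g$. In the other direction, one of the two functions, say $f$, vanishes on at least half of $3Q$. The supremum of the absolute value of an affine function on a cube is at most $C$ times its root mean square on any subset of at least half the volume. Hence $|\Pi f|\le Ce_Q(f)$ on $3Q$. This proves Eq. (15).

Apply Eq. (15) coordinatewise to $\phi=(V\iota)_+$ and $\phi'=(V\iota)_-$. Their difference is affine, so $e_Q(\phi')=e_Q(\phi)$ and $\min(\Pi\phi,\Pi\phi')=\Pi\phi-\phi$. Thus $\sup_Q\|\phi-\Pi\phi\|\le Ce_Q(\phi)$.

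Next apply Eq. (15) to $\mu z^*$ and $s=Mz^*-\phi$. Since $M\Pi z^*=\Pi s+\Pi\phi$, Lemma 2.2(ii) gives
$$\sup_Q\|z^*-\Pi z^*\|\le C\big(e_Q(z^*)+e_Q(\phi)\big).$$

It remains to show that $\sum_Q\ell^ke_Q(F)^2\le C\ell^{2r}$ for $F=z^*_\iota$ and $F=\phi_\iota$. Split $F=F_1+F_2$ into the frequencies below and above $1/\ell$. Theorem 3.1 gives $\|F_2\|_2\le C\ell^r$. Summing over dyadic bands and using $r<2$, it also gives $\|\nabla^2F_1\|_2\le C\ell^{r-2}$. By the second-order Poincaré inequality and the bounded overlap of the cubes $3Q$,
$$\sum_Q\ell^ke_Q(F)^2\le C\big(\ell^4\|\nabla^2F_1\|_2^2+\|F_2\|_2^2\big)\le C\ell^{2r}.$$
The lemma follows with $a_Q=u^T\Pi z^*+v^T\Pi\phi$. ∎

### A.7 Proofs of Theorems 4.1 and 4.2

We use two constructions.

**Bumps.** Fix a smooth $\eta:\mathbb R^d\to[0,1]$ supported in $\|x\|<1/2$, with $\eta(0)=1$. For $\delta\le1$, let the points $x_i$ be $\delta$-separated, let $|y_i|\le1$, and put $F_y(x)=\sum_iy_i\,\eta((x-x_i)/\delta)$. Then $|F_y|\le1$ and $\|\nabla^2F_y\|_\infty\le C\delta^{-2}$. The $j$-th Littlewood–Paley piece of $F_y$ is therefore bounded by $C\min\{1,(2^j\delta)^{-2}\}$. Since $0<r<2$,
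$$\|F_y\|_{\mathsf B^r_{\infty,1}}\le C\delta^{-r}. \tag{16}$$

**A finite-dimensional space.** The radial projections of the sets $\iota(Q)$ partition $\mathbb S$, once their boundaries are assigned arbitrarily. Let $\mathcal V_q$ be the space of functions that agree with a linear function of $x$ on each cell. Its dimension is $2d^2q^k$. The functions $a_Q$ of Lemma 4.1 define an element of $\mathcal V_q$. As $\|\iota(t)\|\ge1$, its error on the cell of $Q$ is at most $\sup_Q|\hat y\circ\iota-a_Q|$.

**Theorem 4.1(i).** Apply Theorem 3.2 to $F_y$ with $\delta=c_0n^{-1/k}$, and use Eq. (16).

**Theorem 4.1(ii).** We may assume that $n$ is large. Take $q=\lfloor(n/(16d^2))^{1/k}\rfloor\ge2$, and let $\mathcal V\subset\mathbb R^n$ be the restriction of $\mathcal V_q$ to the data. Then $\dim\mathcal V\le n/8$. By Assumption 3, each cell contains at most $C$ data points. Lemma 4.1 shows that the prediction vector $\hat y\in\mathbb R^n$ of every network satisfies
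$$\operatorname{dist}(\hat y,\mathcal V)^2\le CR^2\ell^{2r-k}\le CR^2n^{1-2r/k}.$$

The squared norm of the projection of $y$ onto $\mathcal V$ has mean at most $n/8$ and variance at most $n/4$. By Chebyshev's inequality, $\operatorname{dist}(y,\mathcal V)^2\ge3n/4$ with probability at least $1-16/n$. On this event, $\|\hat y-y\|\le\sqrt n/2$ implies $\operatorname{dist}(\hat y,\mathcal V)\ge(\sqrt3-1)\sqrt n/2$. Hence $R\ge cn^{r/k}$.

**Theorem 4.2, upper bound.** By Lemma 4.1, each $f\in\mathcal Y$ is within $Cq^{-r}$ of $\mathcal V_q$ in $L^2(\mathbb S)$. For each element $e$ of an orthonormal basis of $\mathcal V_q$, estimate the coefficient of $f$ by $\frac1n\sum_iy_ie(x_i)$. This estimate is unbiased, and its variance is at most $C/n$ because $|f|\le C$. The risk is thus at most $C(q^{-2r}+q^k/n)$. Take $q$ of order $n^{1/(2r+k)}$.

**Theorem 4.2, lower bound.** Place the bumps at a maximal $\delta$-separated subset of $\mathbb S$. By Eq. (16) and Theorem 3.2, all the functions $c\delta^rF_y$ with $y_i=\pm1$ lie in the uniform closure of $\mathcal Y$. The Varshamov–Gilbert bound then gives $\exp(c\delta^{-k})$ members of $\mathcal Y$ that are bounded by $C\delta^r$ and pairwise $c\delta^r$ apart in $L^2(\mathbb S)$.

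The Kullback–Leibler divergences between the corresponding laws of the sample are at most $Cn\delta^{2r}$. Take $\delta$ to be a small constant times $n^{-1/(2r+k)}$. The divergences are then a small fraction of the logarithm of the number of hypotheses, so by Fano's inequality every test among them errs with probability bounded away from zero (Tsybakov, 2009, Chapter 2). The minimax risk is therefore at least $c\delta^{2r}$. ∎
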